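\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gw}{\omega}
\newcommand{\gl}{\lambda}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\yref}{y_{\mathrm{ref}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Passive Regulation of Periodic Signals]{Exponential Stability and Settling Time in Passive Regulation of Periodic Signals}
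\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast a passive controller with an internal model of all $\tau$-periodic signals can regulate a passive linear plant with finitely many outputs. Neither system has to be well-posed. The limits depend on a fractional relative degree $\beta\in[0,1]$ of the plant. Exponential closed-loop stability requires $\beta<1$, and an exponentially stable loop needs at least $\lceil 2/(1-\beta)\rceil-1$ periods to remove periodic input disturbances from the output completely. For minimum phase plants we prove that $\beta<1$ is also sufficient, and that the bound on the number of periods is optimal unless $2/(1-\beta)$ is an integer. For a boundary controlled heat equation, where regular passive controllers cannot give exponential stability, we obtain exponential tracking and show that the infimal settling time is exactly four periods.
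\end{abstract}

\maketitle

\section{Introduction}

We consider a linear plant with state $x(t)$ in a Hilbert space $X$, and with input $u(t)$ and output $y(t)$ in $\C^p$. The plant is impedance passive, that is,
\[
  \frac{d}{dt}\norm{x(t)}^2\le 2\re\ip{u(t)}{y(t)} .
\]
It is connected to a second passive system, the controller, whose input $e(t)$ and output $v(t)$ satisfy
\begin{equation}\label{eq:loop}
  e(t)=\yref(t)-y(t),\qquad u(t)=v(t)+d(t).
\end{equation}
The reference $\yref$ and the disturbance $d$ are $\tau$-periodic, and the error $e$ should tend to zero. For this to happen robustly, the controller has to contain an internal model of every frequency $\gw_k=2\pi k/\tau$, $k\in\Z$.

Paunonen~\cite{Pau19} constructed such controllers in the class of regular linear systems. He obtained exponential closed-loop stability under positivity conditions on the feedthrough and on the transfer function $P$ of the plant~\cite[Thm.~5.7]{Pau19}, and non-uniform rates in other cases. He also proved that, for a pre-stabilized plant, exponential stability in this class forces $\sup_k\norm{P(i\gw_k)^{-1}}<\infty$~\cite[Prop.~5.15]{Pau19}. This excludes the boundary controlled heat equation in~\cite[Sec.~6.3]{Pau19}, for which his controllers give rates $t^{-a}$ with $a<2/3$.

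Many passive systems, such as the fractional derivatives of order less than one, are not well-posed. Their interconnections can still generate contraction semigroups on the energy space. We therefore ask how far the results of~\cite{Pau19} can be improved when the controller is only required to be a passive system node. The answer is expressed by a number $\beta\in[0,1]$, which we call the \emph{order} of the plant (Definition~\ref{def:order}). If $\norm{P(1+i\gw)^{-1}}$ grows like $\abs{\gw}^b$ with $0\le b\le1$, then $\beta=b$.

The first part of the paper contains lower bounds, which hold for every passive plant. If a passive controller with the internal model makes the closed-loop semigroup $T_e(t)$ exponentially stable, then $\beta<1$ and the numerical radius of $T_e(\tau)$ is at least $\sin(\pi\beta/2)$. If, in addition, the response from rest to every periodic disturbance $d$ vanishes after time $T$, then
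\[
  T\ge\Bigl(\Bigl\lceil\frac{2}{1-\beta}\Bigr\rceil-1\Bigr)\tau .
\]

In the second part we construct controllers for minimum phase plants. For these plants $\beta<1$ is sufficient for exponential stability, and the infimum of the achievable times $T$ is
\[
  T_*=\Bigl\lfloor\frac{2}{1-\beta}\Bigr\rfloor\tau
\]
whenever $2/(1-\beta)$ is not an integer. Thus the optimal settling time is a step function of the order: two periods for $0<\beta<1/3$, three for $1/3<\beta<1/2$, and so on. Under a dissipation condition on a single-output plant the formula also holds at the jumps with $\beta>0$. This covers the heat equation, where $\beta=1/2$ and $T_*=4\tau$. Finite settling concerns disturbances at the input of the nominal plant. References satisfying a summability condition are tracked exponentially fast, also for a class of perturbed plants. The price is that our controllers are in general not well-posed, so for nonsmooth data the control need not be locally square integrable.

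Passive internal model control for finitely many frequencies was developed in~\cite{RebWei03}, and more recently in~\cite{LiZho26}. The obstruction to exponential repetitive control of strictly proper plants goes back to~\cite{HarYam88}, see also~\cite{WeiHaf99}. With infinitely many frequencies, asymptotic or non-uniform convergence for such plants has been obtained with observers~\cite{Pau17}, with passive controllers~\cite{Pau19}, and for nonlinear minimum phase systems~\cite{AstPra22}. Later resolvent estimates for damped and coupled passive systems~\cite{ChiPau23,NicPau24} analyse a given interconnection. In state feedback stabilization it is known that exponential decay is possible without admissibility or exact controllability~\cite{HayLok26}. We are not aware of an earlier criterion for exponential periodic regulation by general passive controllers, or of earlier bounds for their settling time. Our extremal problem for polynomials is a form of a problem of Fej\'er~\cite{Fej16}, and its use for functions of exponential type follows an idea of Boas and Kac~\cite{BoaKac45}.

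Section~\ref{sec:defs} introduces the systems and the order. Section~\ref{sec:problem} describes the control problem and the closed loop. The lower bounds are proved in Section~\ref{sec:lower} and the controllers are constructed in Section~\ref{sec:contr}. Section~\ref{sec:ex} contains examples, and three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\section{Notation and Definitions}\label{sec:defs}

All Hilbert spaces are complex, $U=\C^p$, and $\C_+$ is the open right half-plane. For a bounded operator $T$ we write $\re T=\frac12(T+T^*)$, and $\nu(T)=\sup_{\norm x=1}\abs{\ip{Tx}{x}}$ is its numerical radius. We write $R(s,A)=(s-A)^{-1}$, and $\hat f$ is the Laplace transform of $f$. The variable $\gl$ is always real. For $0\le\theta<\pi/2$ let
\[
  S_\theta=\{re^{i\alpha}: r\ge0,\ \abs\alpha\le\theta\}.
\]
The constants implied by $\lesssim$ and $\asymp$ may depend on the systems and the design parameters, but not on frequencies, states or signals.

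An analytic scalar or matrix function $F$ on $\C_+$ is \emph{positive} if $\re F\ge0$. In the scalar case the Schwarz--Pick lemma gives
\begin{equation}\label{eq:harnack}
  \re F(s')\le\kappa\re F(s),\quad \abs{F(s')}\le\kappa\abs{F(s)},\qquad
  \kappa=2+\frac{\abs{s-s'}^2}{\re s\,\re s'} .
\end{equation}
Applied to $\ip{Fu}{u}$, this gives the first inequality for matrices, and the second for their norms with $2\kappa$ in place of $\kappa$. Every positive function has a Herglotz representation~\cite{GesTse00}
\begin{equation}\label{eq:herglotz}
  F(s)=J+sF_\infty+\int_\R\Bigl(\frac1{s-i\xi}-\frac{i\xi}{1+\xi^2}\Bigr)d\mu(\xi),
\end{equation}
where $J^*=-J$, $F_\infty\ge0$, $\mu\ge0$, and $(1+\xi^2)^{-1}$ is $\mu$-integrable. Here $F_\infty=0$ if and only if $F(\gl)=o(\gl)$ as $\gl\to\infty$. On intervals to which $F$ extends continuously we have $d\mu=\pi^{-1}\re F(i\xi)d\xi$, and the mass of $\mu$ at a pole is the residue.

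By a \emph{system} we mean a system node~\cite[Sec.~4.7]{Sta05} with input and output space $U$. It consists of a semigroup generator $A$ on $X$, operators $B\in\Lin(U,X_{-1})$ and $C\in\Lin(D(A),U)$, and a transfer function $P$. Here $X_{-1}$ is the usual extrapolation space, and no admissibility is assumed. We identify the system with the closed subspace $\Sigma$ of all $(\dot x,x,u,y)\in X\times X\times U\times U$ such that
\[
  \dot x=Ax+Bu,\qquad y=C(x-R(s,A)Bu)+P(s)u .
\]
The last expression does not depend on $s$. Every regular linear system is a system in this sense. The system is \emph{passive} if $\re\ip{\dot x}{x}\le\re\ip uy$ on $\Sigma$, see~\cite[Thm.~4.2]{Sta02}. Then $A$ generates a contraction semigroup and $P$ is positive.

For a passive system and $s\in\C_+$, the relation $(sx-f,x,u,y)\in\Sigma$ is equivalent to
\begin{equation}\label{eq:block}
  x=R(s,A)f+H(s)u,\qquad y=L(s)f+P(s)u,
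\end{equation}
where $H(s)=R(s,A)B$ and $L(s)=CR(s,A)$. If $\re s=1$, passivity reads $\re\ip xf+\re\ip yu\ge\norm x^2$. Taking $f=0$ gives $\norm{H(s)}^2\le\norm{\re P(s)}$. The Cauchy--Schwarz inequality for this nonnegative form in $(f,u)$ gives $\norm{L(s)+H(s)^*}^2\le4\norm{\re P(s)}$. Hence, as in~\cite[Prop.~2.4]{NicPau24},
\begin{equation}\label{eq:HL}
  \norm{H(s)}^2+\norm{L(s)}^2\lesssim\norm{\re P(s)},\qquad\re s=1 .
\end{equation}

From now on the plant $\Sigma$ is passive, and we write $Q(s)=P(s)^{-1}$ when the inverse exists. The function $Q$ is then positive as well.

\begin{definition}\label{def:order}
The \emph{order} $\beta$ of the plant is the infimum of $1/q$ over those $q>1$ for which
\begin{equation}\label{eq:Lq}
  \int_\R\frac{\norm{Q(1+i\gw)}^q}{1+\gw^2}\,d\gw<\infty .
\end{equation}
If there is no such $q$, or if $P$ is not invertible throughout $\C_+$, we set $\beta=1$.
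\end{definition}

By Lemma~\ref{lem:order}, the condition $\beta<1$ can be checked on the real axis.

\begin{definition}
The plant is \emph{minimum phase} if $P$ is invertible on $\C_+$ and there is $M_0>0$ such that
\begin{equation}\label{eq:minphase}
  \norm x\le M_0\norm{i\gw x-\dot x}\qquad\text{for all }\gw\in\R,\ (\dot x,x,u,0)\in\Sigma .
\end{equation}
\end{definition}

Condition~\eqref{eq:minphase} is the resolvent form of exponential stability of the zero dynamics. It holds if there is $c>0$ such that $\re\ip{\dot x}{x}\le-c\norm x^2$ for all elements of $\Sigma$ with $y=0$. The plant itself need not be stable.

\section{The Periodic Output Regulation Problem}\label{sec:problem}

Let $\Sigma_c$ be a system on $Z$ with operators $A_c,B_c,C_c$ and transfer function $G$, and let $X_e=X\times Z$. For $\yref=0$ the loop~\eqref{eq:loop} is described by the space $\Sigma_e$ of all $((\dot x,\dot z),(x,z),d,y)$ such that
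\[
  (\dot x,x,v+d,y)\in\Sigma,\qquad(\dot z,z,-y,v)\in\Sigma_c
\]
for some $v\in U$. The elements with $d=0$ define a linear relation $A_e:(x,z)\mapsto(\dot x,\dot z)$. In the setting of~\cite{Pau19} this is the closed-loop operator studied there. If the controller is passive, then
\begin{equation}\label{eq:clpassive}
  \re\ip{\dot w}{w}\le\re\ip dy,\qquad(\dot w,w,d,y)\in\Sigma_e .
\end{equation}

\begin{definition}\label{def:regulator}
A passive system $\Sigma_c$ is a \emph{passive regulator} for the plant if the following hold.
\begin{itemize}
\item[(a)] $\dim\ker(i\gw_k-A_c)\ge p$ for all $k\in\Z$.
\item[(b)] $A_e$ generates an exponentially stable semigroup $T_e(t)$ on $X_e$.
\end{itemize}
\end{definition}

Condition (a) is the internal model condition of~\cite[Sec.~5]{Pau19}. By~\eqref{eq:clpassive} the semigroup in (b) is contractive. The next lemma compares arbitrary solutions with the periodic motions of the internal model, which dissipate no energy.

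\begin{lemma}\label{lem:loop}
Let $\Sigma_c$ be a passive regulator.
\begin{itemize}
\item[\textup{(a)}] $P$ and $Q+G$ are invertible on $\C_+$, and $P_e=(Q+G)^{-1}$ has positive definite real part there. The function $P_e$ is analytic and $O(1+\abs s^2)$ on a half-plane $\re s>-\eps$, $\eps>0$.
\item[\textup{(b)}] Let $d$ be smooth and $\tau$-periodic with $d(0)=0$. Then $\Sigma_e$ has a unique classical solution with input $d$ and initial state $0$. Its output $y$ decays exponentially, $\hat y=P_e\hat d$, and there is $w_0\in X_e$ such that
\begin{equation}\label{eq:work}
  \int_0^\tau\ip{y(t)}{d(t)}\,dt=\norm{w_0}^2-\ip{T_e(\tau)w_0}{w_0}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
If $z\in\ker(i\gw_k-A_c)$ and $C_cz=0$, then $(0,z)\in\ker(i\gw_k-A_e)=\{0\}$. Thus $C_c$ maps $\ker(i\gw_k-A_c)$ bijectively onto $U$. Define $N_ku=(0,z)$, where $z$ is the element of this kernel with $C_cz=-u$. Then $N_k$ is injective and
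\begin{equation}\label{eq:Nk}
  (i\gw_kN_ku,N_ku,u,0)\in\Sigma_e .
\end{equation}
The form $\re\ip dy-\re\ip{\dot w}{w}$ is nonnegative on $\Sigma_e$ and vanishes at~\eqref{eq:Nk}. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:pair}
  \ip yu=\ip{\dot w}{N_ku}+\ip{w}{i\gw_kN_ku},\qquad(\dot w,w,d,y)\in\Sigma_e .
\end{equation}
By~\eqref{eq:Nk} and~\eqref{eq:pair} with $k=0$, the space $\Sigma_e$ is described by the equations
\begin{equation}\label{eq:clform}
  \dot w=A_e(w-N_0d),\qquad y=N_0^*\dot w .
\end{equation}

For $s\in\rho(A_e)$ and $d\in U$, the unique solution of~\eqref{eq:clform} with $\dot w=sw$ is
\begin{equation}\label{eq:clfreq}
  w=(I-sR(s,A_e))N_0d=-A_eR(s,A_e)N_0d,\qquad y=sN_0^*w=:P_e(s)d .
\end{equation}
This function $P_e$ has the stated analyticity and growth. If $d\neq0$ then $w\ne0$, so~\eqref{eq:clpassive} gives $\re P_e(s)>0$ on $\C_+$. Since $y=P(s)(d-G(s)y)$ and $y$ ranges over $U$, the matrix $P(s)$ is invertible and $P_e(s)^{-1}=Q(s)+G(s)$. This proves (a).

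Comparing~\eqref{eq:Nk} and~\eqref{eq:clfreq} shows that $\norm{N_k}\lesssim1+\abs k$. If $d(t)=\sum_kd_ke^{i\gw_kt}$, then $w_p(t)=\sum_kN_kd_ke^{i\gw_kt}$ is therefore smooth and $\tau$-periodic. As $A_e$ is closed, it solves~\eqref{eq:clform} with output zero. Since $d(0)=0$, we have $w_0:=w_p(0)\in D(A_e)$. The solution from rest is $w(t)=w_p(t)-T_e(t)w_0$, and $y(t)=-N_0^*T_e(t)A_ew_0$. Laplace transformation of~\eqref{eq:clform} gives $\hat y=P_e\hat d$. Finally, summing~\eqref{eq:pair} with $u=d_ke^{i\gw_kt}$ yields $\frac d{dt}\ip{w(t)}{w_p(t)}=\ip{y(t)}{d(t)}$, and integration over $[0,\tau]$ gives~\eqref{eq:work}.
\end{proof}

\begin{definition}
The \emph{settling time} of a passive regulator is the infimum of those $T\geq0$ for which $y(t)=0$ for all $t\ge T$ and all disturbances $d$ in Lemma~\ref{lem:loop}(b). It is infinite if there is no such $T$. We denote by $T_*$ the infimum of the settling times of all passive regulators for the plant.
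\end{definition}

\section{Lower Bounds for Passive Regulators}\label{sec:lower}

We test the closed loop with short pulses at the end of each period. For $0<\delta<\tau$ fix a real $\chi\in C_c^\infty(\tau-\delta,\tau)$ with $\norm\chi_{L^2}=1$, and put
\begin{equation}\label{eq:phi}
  \varphi(\xi)=\frac1{2\pi}\abs{\hat\chi(i\xi)}^2 .
\end{equation}
This is a nonnegative Schwartz function with integral one, and its Fourier transform is supported in $[-\delta,\delta]$. Given a passive regulator, define
\[
  \Phi(s)=\int_\R P_e(s+i\xi)\varphi(\xi)\,d\xi .
\]
By Lemma~\ref{lem:loop}(a), $\Phi$ is analytic near $\overline{\C_+}$ and $\re\Phi>0$ on $\C_+$.

Let $\gw\in\R$ and $u\in U$, and let $d$ be the periodic extension of the pulse $d^0(t)=\chi(t)e^{i\gw t}u$. Let $y$ be the response from rest, extended by zero to $t<0$, and set
\[
  a_l=\int_{l\tau}^{(l+1)\tau}\ip{y(t)}{d(t)}\,dt,\qquad l\in\Z .
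\]
The function $y-y(\cdot-\tau)$ has Laplace transform $P_e\hat d^0$. Pairing it with $d^0(\cdot-l\tau)$ and using Plancherel's theorem, we obtain
\begin{equation}\label{eq:al}
  a_l-a_{l-1}=\int_\R\ip{P_e(i\xi)u}{u}\varphi(\xi-\gw)e^{il\tau\xi}\,d\xi .
\end{equation}
Since $a_l=0$ for $l<0$, we have in particular $a_0=\ip{\Phi(i\gw)u}{u}$.

\subsection{Exponential Stability}

\begin{theorem}\label{thm:exp}
If the plant has a passive regulator, then $\beta<1$. Every passive regulator satisfies
\[
  \nu(T_e(\tau))\ge\sin\frac{\pi\beta}{2}\qquad\text{and}\qquad
  \norm{T_e(j\tau)}\ge1-\frac\pi2(1-\beta)j,\quad j=1,2,\dots
\]
\end{theorem}

The proof uses the following relation between the phase of $\Phi$ and the order.

\begin{lemma}\label{lem:sector}
If $\ip{\Phi(i\gw)u}{u}\in S_\theta$ for all $\gw\in\R$ and $u\in U$, where $\theta<\pi/2$, then $\beta\le2\theta/\pi$.
\end{lemma}

\begin{proof}
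For $u\ne0$ the function $\arg\ip{\Phi(s)u}{u}$ is bounded and harmonic on $\C_+$. Its boundary values lie in $[-\theta,\theta]$, except at the isolated zeros of $\ip{\Phi u}{u}$. Hence the numerical range of $\Phi(s)$, and so also that of $\Phi(s)^{-1}$, lies in $S_\theta$ for $s\in\C_+$. Thus $\Psi=\tr\Phi^{-1}$ takes values in $S_\theta$.

With $E=\re\Phi(s)$ we can write $\Phi(s)=E^{1/2}(I+iV)E^{1/2}$, where $V=V^*$ and $\norm V\le\tan\theta$. Then
\[
  \re\Phi(s)^{-1}=E^{-1/2}(I+V^2)^{-1}E^{-1/2}\ge\cos^2\theta\,E^{-1},
\]
so $\norm{E^{-1}}\lesssim\abs{\Psi(s)}$. For $\re s\ge1$ we have $E\lesssim\re P_e(s)$ by~\eqref{eq:harnack}. Since $G$ is positive, $0\le\re Q\le\re P_e^{-1}$. Therefore
\[
  \norm{\re Q(s)}\le\norm{P_e(s)^{-1}}\le\norm{(\re P_e(s))^{-1}}\lesssim\abs{\Psi(s)},\qquad\re s\ge1 .
\]

Let $q>1$ and $q\theta<\pi/2$. Then $\abs\Psi^q\le\re(\Psi^q)/\cos(q\theta)$, so $(\re\ip{Qu}{u})^q$ has a harmonic majorant on $\re s>1$. After a conformal map of this half-plane onto the disc, $\re\ip{Qu}{u}$ belongs to the harmonic Hardy class $h^q$. By the theorem of M.~Riesz~\cite[Thm.~4.1]{Dur70}, an analytic function with real part in $h^q$, $1<q<\infty$, belongs to $H^q$. Hence $\abs{\ip{Q(1+i\gw)u}{u}}^q$ is integrable with respect to $(1+\gw^2)^{-1}d\gw$. Polarization gives~\eqref{eq:Lq}, and so $\beta\le1/q$.
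\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:exp}}]
Write $T=T_e(\tau)$ and $\nu=\nu(T)$. Let $\norm w=1$, and choose $\abs\mu=1$ with $\ip{Tw}{w}=\mu\abs{\ip{Tw}{w}}$. As $T$ is a contraction, $\norm{Tw-\mu w}^2\le2-2\abs{\ip{Tw}{w}}$ and $\norm{T^jw-\mu^jw}\le j\norm{Tw-\mu w}$. Thus
\begin{equation}\label{eq:powers}
  \norm{T^j}\ge1-j\sqrt{2-2\nu}.
\end{equation}
Exponential stability now gives $\nu<1$. By~\eqref{eq:work}, $a_0$ lies in the disc with centre $\norm{w_0}^2$ and radius $\nu\norm{w_0}^2$, and this disc is contained in $S_{\arcsin\nu}$. Lemma~\ref{lem:sector} yields $\beta\le\frac2\pi\arcsin\nu<1$. The last claim follows from~\eqref{eq:powers}, because $2-2\sin(\pi\beta/2)\le(\pi(1-\beta)/2)^2$.
\end{proof}

\subsection{Settling Time}

\begin{theorem}\label{thm:settle}
The settling time of every passive regulator is at least $(\lceil2/(1-\beta)\rceil-1)\tau$.
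\end{theorem}

\begin{proof}
Assume that the settling time $T$ is finite, and let $n\geq0$ be an integer with $T<(n+1)\tau$. Choose $\delta$ so small that $T<(n+1)\tau-\delta$. For $l\ge n$ the output vanishes on the support of $d$ in $[l\tau,(l+1)\tau]$, so $a_l=0$. Hence
\[
  g(z)=\sum_l(a_l-a_{l-1})z^l
\]
is a polynomial of degree at most $n$ with $g(1)=0$ and $g(0)=\ip{\Phi(i\gw)u}{u}$. Moreover,
\begin{equation}\label{eq:period}
  g(e^{-i\tau\xi})=\frac{2\pi}\tau\sum_{k\in\Z}\ip{P_e(i\xi+i\gw_k)u}{u}\,\varphi(\xi+\gw_k-\gw),
\end{equation}
because both sides are continuous and periodic in $\xi$, and by~\eqref{eq:al} they have the same Fourier coefficients. In particular $\re g\ge0$ on the unit circle.

If $n=0$, then $g=0$ for all $\gw$ and $u$, which contradicts $\re\Phi>0$ on $\C_+$. For $n\ge1$, Lemma~\ref{lem:fejer}(a) gives $g(0)\in S_{\theta_n}$, where
\begin{equation}\label{eq:thetan}
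  \theta_n=\frac\pi2-\frac\pi{n+1}.
\end{equation}
By Lemma~\ref{lem:sector} we have $\beta\le1-2/(n+1)$, that is, $n+1\ge\lceil2/(1-\beta)\rceil$. The claim follows by taking $n=\lfloor T/\tau\rfloor$.
\end{proof}

At the jumps of this bound, dissipation in the plant costs one more period.

\begin{proposition}\label{prop:endpoint}
Let $p=1$, let $n\ge2$ be an integer, and put $\gamma=1-2/(n+1)$. Assume that $Q$ extends continuously to $i\R\setminus\{0\}$, that $\re Q(i\xi)>0$ for $\xi\neq0$, and that $\re Q(i\xi)\gtrsim\abs\xi^\gamma$ for large $\abs\xi$. Then every passive regulator has settling time at least $(n+1)\tau$.
\end{proposition}

\begin{proof}
Suppose that the settling time is smaller, and let $g$ be the polynomial from the previous proof with $u=1$. Let $z\ne1$ be an $(n+1)$th root of unity. Every $\xi$ with $e^{-i\tau\xi}=z$ satisfies $\abs\xi\ge2\pi/((n+1)\tau)$, and hence
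\[
  \re P_e(i\xi)\ge\abs{P_e(i\xi)}^2\re Q(i\xi)\gtrsim(1+\abs\xi)^\gamma\abs{P_e(i\xi)}^2 .
\]
The first inequality is the boundary limit of $\re P_e^{-1}\ge\re Q$. The Cauchy--Schwarz inequality in~\eqref{eq:period} gives
\[
  \abs{g(z)}^2\lesssim\re g(z)\sum_k\frac{\varphi(\xi+\gw_k-\gw)}{(1+\abs{\xi+\gw_k})^\gamma}
  \lesssim\frac{\re g(z)}{(1+\abs\gw)^\gamma}.
\]
By Lemma~\ref{lem:fejer}(b),
\[
  \tan\theta_n\,\re\Phi(i\gw)-\abs{\im\Phi(i\gw)}\gtrsim\abs\gw^\gamma\abs{\Phi(i\gw)}^2 .
\]
Put $\Psi=1/\Phi$ and $\alpha(\gw)=\theta_n-\abs{\arg\Psi(i\gw)}$. Outside the isolated zeros of $\Phi$, the last inequality says that $\abs{\Psi(i\gw)}\sin\alpha(\gw)\gtrsim\abs\gw^\gamma$. As in Lemma~\ref{lem:sector}, $\Psi$ maps $\C_+$ into $S_{\theta_n}$. Since $\theta_n=\pi\gamma/2$, the function $\Psi^{1/\gamma}$ is positive. However,
\[
  \re\bigl(\Psi(i\gw)^{1/\gamma}\bigr)=\abs{\Psi(i\gw)}^{1/\gamma}\sin\frac{\alpha(\gw)}\gamma
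  \ge\bigl(\abs{\Psi(i\gw)}\sin\alpha(\gw)\bigr)^{1/\gamma}\gtrsim\abs\gw,
\]
which contradicts the integrability condition in~\eqref{eq:herglotz}.
\end{proof}

\section{Passive Controllers for Minimum Phase Plants}\label{sec:contr}

In this section the plant is minimum phase and $\beta<1$, except in Corollary~\ref{cor:main}. We fix
\[
  n=\Bigl\lfloor\frac2{1-\beta}\Bigr\rfloor\ge2,\qquad0<\delta<\tau .
\]
Then $\beta<1-2/(n+1)$, so we can choose $q>1$ such that~\eqref{eq:Lq} holds and $\theta:=\pi/(2q)<\theta_n$. We reverse the proof of Theorem~\ref{thm:settle}. From a function with values in $S_\theta$ and a nearly extremal polynomial we build the closed-loop transfer function, and then we realize the corresponding controller.

\subsection{The Closed-Loop Transfer Function}

Let $F_0$ be a scalar positive function whose real part is the Poisson integral of $1+\norm{Q(1+i\gw)}^q$, and put $m(\gw)=\abs{F_0(1+i\gw)}^{1/q}\ge1$. By~\eqref{eq:harnack},
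\begin{equation}\label{eq:m}
  \norm{Q(1+i\gw)}\lesssim m(\gw),\qquad m(\gw+\xi)\le(2+\xi^2)m(\gw).
\end{equation}
In estimates at a point $s$ we abbreviate $m(\im s)$ to $m$. With $\varphi$ as in~\eqref{eq:phi}, define
\[
  W(s)=\int_\R F_0(1+s+i\xi)^{-1/q}\varphi(\xi)\,d\xi,\qquad\re s>-1 .
\]
The integrand takes values in $S_\theta$. Thus $W$ does too, and~\eqref{eq:harnack} gives
\begin{equation}\label{eq:W}
  \abs{W(s)}\asymp1/m,\qquad\abs{\re s}\le1/2 .
\end{equation}
The function $F_0(1+\cdot)^{-1/q}$ is bounded on $\re s>-1$, so it is the Laplace transform of a distribution on $[0,\infty)$. Averaging against $\varphi$ multiplies this distribution by the Fourier transform of $\varphi$. Hence $W$ is the Laplace transform of a distribution supported in $[0,\delta]$, and in particular it is entire. The function $W^\sharp(s)=\overline{W(-\bar s)}$ corresponds to a distribution supported in $[-\delta,0]$.

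Take $g$ and $\alpha\in(\theta,\theta_n]$ from Lemma~\ref{lem:fejer}(c). Put $h_+(z)=g(z)/(1-z)$ and $h_-(z)=\overline{h_+(\bar z)}$. These polynomials have degree at most $n-1$, and $h_\pm(0)=e^{\pm i\alpha}$, $h_\pm(1)>0$. Define
\[
  W_\pm=\pm\frac{e^{\pm i\alpha}W-e^{\mp i\alpha}W^\sharp}{2i\sin2\alpha}.
\]
Then $W=e^{i\alpha}W_++e^{-i\alpha}W_-$, and on the imaginary axis
\begin{equation}\label{eq:Wpm}
  W_\pm=\abs W\,\frac{\sin(\alpha\pm\arg W)}{\sin2\alpha}\asymp\frac1m .
\end{equation}
Finally, let
\[
  \eta(s)=W_+(s)h_+(e^{-\tau s})+W_-(s)h_-(e^{-\tau s}),\qquad\zeta(s)=(1-e^{-\tau s})\eta(s).
\]
The constant terms of $h_\pm$ contribute exactly $W$ to $\eta$, and all other terms are delayed by at least $\tau$. Therefore $\eta-W$ is the Laplace transform of a distribution supported in $[\tau-\delta,(n-1)\tau+\delta]$, and $\eta$ is the Laplace transform of one supported in $[0,(n-1)\tau+\delta]$.

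\begin{lemma}\label{lem:F}
The function $F=1/\zeta$ is positive, $F(\gl)=o(\gl)$, and $\abs{F(1+i\gw)}\lesssim m(\gw)$. It can be written as $F=F_1+F_2$, where
\[
  F_1(s)=\sum_{k\in\Z}m_k\Bigl(\frac1{s-i\gw_k}-\frac{i\gw_k}{1+\gw_k^2}\Bigr),\qquad m_k\asymp m(\gw_k),
\]
and $F_2$ is positive. For some $\eps>0$ the function $F_2$ is analytic near $\{\re s\ge-\eps\}$, and $\re F_2(s)\gtrsim m$ for $\abs{\re s}\le\eps$.
\end{lemma}

\begin{proof}
By~\eqref{eq:Wpm} and Lemma~\ref{lem:fejer}(c),
\begin{equation}\label{eq:rezeta}
  \re\zeta(i\gw)\gtrsim\abs{1-e^{-i\tau\gw}}^2/m(\gw).
\end{equation}
The function $\zeta$ is bounded on $i\R$ and polynomially bounded on $\overline{\C_+}$. By the Phragm\'en--Lindel\"of principle it is bounded on $\C_+$, and so it is the Poisson integral of its boundary values. Hence $\re\zeta>0$ on $\C_+$ and $F$ is positive. Applying~\eqref{eq:harnack} to the positive function $W^q$ gives $\abs{W(\gl)}\gtrsim\gl^{-1/q}$ for $\gl\ge1$. As $\zeta(\gl)-W(\gl)$ decays exponentially, $F(\gl)=o(\gl)$.

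By~\eqref{eq:m}, \eqref{eq:W} and Cauchy's estimate, $\abs\eta+\abs{\eta'}\lesssim1/m$ for $\abs{\re s}\le1/4$. By~\eqref{eq:Wpm}, $\eta(i\gw_k)$ is positive and comparable to $1/m(\gw_k)$. Thus $\abs{\eta(i\gw)}\gtrsim1/m$ on intervals of a fixed length around the $\gw_k$. On the rest of the axis the same bound follows from~\eqref{eq:rezeta}. Using the bound for $\eta'$ again, we find $0<\eps_1<\min\{1/4,\pi/\tau\}$ such that $\abs\eta\asymp1/m$ for $\abs{\re s}\le\eps_1$.

In this strip the poles of $F$ are the points $i\gw_k$. They are simple, with residues $m_k=1/(\tau\eta(i\gw_k))\asymp m(\gw_k)$. Outside the discs $\abs{s-i\gw_k}<\eps_1$ we have $\abs F\lesssim m$ in the strip. In particular this holds for $\re s=\eps_1$, and then by~\eqref{eq:harnack} for $\re s=1$. By~\eqref{eq:herglotz} the series $F_1$ converges and $F_2=F-F_1$ is positive. It is analytic near $\{\re s\ge-\eps_1\}$.

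For $s=\sigma+i\gw$ in the strip and outside the discs,
\[
  \abs{\re F_1(s)}=\sum_k\frac{\abs\sigma m_k}{\abs{s-i\gw_k}^2}\lesssim\re F_1(1+i\gw)\le\re F(1+i\gw)\lesssim m .
\]
Hence $\abs{\re F_2}\lesssim m$ there, and by the maximum principle also in the discs. The gradient of the harmonic function $\re F_2$ is therefore $O(m)$ for $\abs{\re s}\le\eps_1/2$. On the axis, $\re F_2=\re\zeta/\abs\zeta^2\gtrsim m$ by~\eqref{eq:rezeta}, first away from the poles and then everywhere by continuity. This lower bound persists in a sufficiently narrow strip.
\end{proof}

\subsection{The Controller}

By Lemma~\ref{lem:inverse} and~\eqref{eq:m} we may decrease $\eps$ so that $Q$ is analytic near $\{\re s\ge-\eps\}$ and $\norm{Q(s)}\lesssim m$ for $\abs{\re s}\le\eps$. For $K>0$ put
\[
  G_1=KF_1I,\qquad G_2=KF_2I-Q-I .
\]
We fix $K$ so large that $\re G_2\ge mI$ for $\abs{\re s}\le\eps$. The functions $F_2$ and $Q$ are positive, analytic across $i\R$, and $o(\gl)$ on the real axis (Lemmas~\ref{lem:F} and~\ref{lem:order}). By~\eqref{eq:herglotz}, $\re G_2$ is on $\C_+$ the Poisson integral of its boundary values, and so it is nonnegative. Thus $G_2(\cdot-\eps)$ is a positive function. Its representation~\eqref{eq:herglotz} has no linear term, and its measure is $b(\xi)^2d\xi$ with
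\[
  b(\xi)=\bigl(\pi^{-1}\re G_2(-\eps+i\xi)\bigr)^{1/2}.
\]

\begin{definition}\label{def:contr}
Let $b_k=(Km_k)^{1/2}$. Let $\Sigma_1$ and $\Sigma_2$ be the systems on $Z_1=\ell^2(\Z;U)$ and $Z_2=L^2(\R;U)$ with transfer functions $G_1$ and $G_2$, and with operators
\begin{align*}
  (A_1z)^k&=i\gw_kz^k,&(B_1e)^k&=b_ke,&C_1z&=\sum_kb_kz^k,\\
  (A_2z)(\xi)&=(i\xi-\eps)z(\xi),&(B_2e)(\xi)&=b(\xi)e,&C_2z&=\int_\R b(\xi)z(\xi)\,d\xi .
\end{align*}
The controller on $Z=Z_1\times Z_2$ feeds $e$ to both systems. If $v_1$ and $v_2$ are their outputs, its output is $v=v_1+v_2+e$.
\end{definition}

The transfer function of the controller is $G=KFI-Q$. The operators $A_1$ and $A_2+\eps$ are skew-adjoint, $C_j=B_j^*$, and $H_j(s)=R(s,A_j)B_j$ satisfy
\begin{equation}\label{eq:Hj}
  \re G_1(s)=\re s\,H_1(s)^*H_1(s),\qquad\re G_2(s)=(\re s+\eps)H_2(s)^*H_2(s).
\end{equation}
Writing each state as $z_j=z_j'+H_j(1)e$ with $z_j'\in D(A_j)$, these identities give the energy balance
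\begin{equation}\label{eq:balance}
  \re\ip{\dot z}{z}=\re\ip ev-\norm e^2-\eps\norm{z_2}^2 .
\end{equation}

\begin{theorem}\label{thm:contr}
Assume that the plant is passive and minimum phase, and that $\beta<1$. Then the controller in Definition~\textup{\ref{def:contr}} is a passive regulator with settling time at most $\lfloor2/(1-\beta)\rfloor\tau+\delta$.

The same controller is a passive regulator for every passive minimum phase plant whose transfer function satisfies $\norm{\tilde P(1+i\gw)^{-1}}\lesssim1+\norm{P(1+i\gw)^{-1}}$.
\end{theorem}

\begin{proof}
The controller is passive by~\eqref{eq:balance} and contains the internal model. Lemma~\ref{lem:F}, \eqref{eq:m} and~\eqref{eq:harnack} show that for $\re s=1$
\begin{equation}\label{eq:Gbounds}
  \norm{G(s)}+\norm{\re G_1(s)}+\norm{\re G_2(s)}\lesssim m,\qquad\re G_2(s)\gtrsim mI .
\end{equation}
In the proof of stability we use only that the plant is passive and minimum phase and that $\norm{Q(1+i\gw)}\lesssim m(\gw)$. The argument therefore also covers the perturbed plants. Let $L_j(s)=C_jR(s,A_j)$ for $j=1,2$, and let $H_0$ and $L_0$ be as in Lemma~\ref{lem:inverse}. For $\re s=1$, that lemma and~\eqref{eq:HL} give
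\[
  \norm{H_j(s)}+\norm{L_j(s)}\lesssim\sqrt m,\qquad j=0,1,2 .
\]

We first show that $A_e$ is a generator. If $(x,z)=0$, then $\dot z_1=(b_ke)_k\in Z_1$, and $e=0$ because $\inf_kb_k>0$. It follows that $\dot z=0$, $u=v=0$ and $\dot x=0$. Thus $A_e$ is single-valued. By~\eqref{eq:block} and Lemma~\ref{lem:inverse}, the equation $(1-A_e)w=(f_0,f_1,f_2)$ reduces to
\[
  (Q(1)+G(1))y=L_1(1)f_1+L_2(1)f_2-L_0(1)f_0 .
\]
It is solvable since $\re G(1)\ge I$. Hence $A_e$ is dissipative and $1-A_e$ is onto, so $A_e$ generates a contraction semigroup.

Next let $\gw\in\R$, $s=1+i\gw$, and $(i\gw-A_e)w=f$, where $w=(x,z_1,z_2)$ and $f=(f_0,f_1,f_2)$. Let $u$ and $y=-e$ be the corresponding input and output of the plant. By~\eqref{eq:balance}, $\eps\norm{z_2}^2\le\norm f\norm w$. We claim that
\begin{equation}\label{eq:claim}
  \norm w\lesssim E:=\norm f+\norm{z_2}.
\end{equation}
We have $z_2=R(s,A_2)(z_2+f_2)+H_2(s)e$, so~\eqref{eq:Hj} and~\eqref{eq:Gbounds} give
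\[
  \sqrt m\,\norm e\lesssim\norm{H_2(s)e}\lesssim E .
\]
Subtract $(sH_0(s)y,H_0(s)y,Q(s)y,y)$ from $(i\gw x-f_0,x,u,y)$. The difference is an element of $\Sigma$ with output zero, and~\eqref{eq:minphase} yields
\[
  \norm{x-H_0(s)y}\le M_0\norm{f_0+H_0(s)y}.
\]
Thus $\norm x\lesssim E$, and $u=L_0(s)(x+f_0)+Q(s)y$ satisfies $\norm u\lesssim\sqrt m\,E$. The output equation of the controller,
\[
  u=G(s)e+L_1(s)(z_1+f_1)+L_2(s)(z_2+f_2),
\]
now shows that $\norm{L_1(s)z_1}\lesssim\sqrt m\,E$.

Let $\gw_k$ be a frequency nearest to $\gw$, and let $z_1'$ be $z_1$ with its $k$th component replaced by zero. For $j\ne k$ we have $i(\gw-\gw_j)z_1^j=b_je+f_1^j$ and $\abs{\gw-\gw_j}\asymp\abs{s-i\gw_j}$. Hence $\norm{z_1'}\lesssim\norm{H_1(s)e}+\norm{f_1}\lesssim E$. Consequently
\[
  \frac{b_k\norm{z_1^k}}{\abs{s-i\gw_k}}=\norm{L_1(s)(z_1-z_1')}\lesssim\sqrt m\,E .
\]
Since $b_k\asymp\sqrt m$ and $\abs{s-i\gw_k}\lesssim1$, this proves~\eqref{eq:claim}.

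We conclude that $\norm w\lesssim\norm f+(\norm f\norm w)^{1/2}$, and so $\norm w\lesssim\norm f$ uniformly in $\gw$. The spectral points of a contraction generator on $i\R$ are approximate eigenvalues. Thus $i\R\subset\rho(A_e)$ and the resolvent is bounded on $i\R$. For a contraction semigroup on a Hilbert space this implies exponential stability~\cite{Pru84}.

For the nominal plant $P_e=(Q+G)^{-1}=K^{-1}\zeta I$. If $d$ is $\tau$-periodic and $d^0$ is its restriction to $[0,\tau]$, then $\hat d=\hat d^0/(1-e^{-\tau s})$ and $\hat y=K^{-1}\eta\hat d^0$. Therefore $y$ is supported in $[0,n\tau+\delta]$.
\end{proof}

Since $\delta$ was arbitrary, Theorems~\ref{thm:exp}, \ref{thm:settle} and~\ref{thm:contr} and Lemma~\ref{lem:order} give our main result.

\begin{corollary}\label{cor:main}
For a passive minimum phase plant the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] The plant has a passive regulator.
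\item[\textup{(b)}] The plant has a passive regulator with finite settling time.
\item[\textup{(c)}] $\beta<1$.
\item[\textup{(d)}] $\norm{P(\gl)^{-1}}=O(\gl^\gamma)$ as $\gl\to\infty$ for some $\gamma<1$.
\end{itemize}
If they hold, then
\[
  \Bigl\lceil\frac2{1-\beta}\Bigr\rceil-1\le\frac{T_*}\tau\le\Bigl\lfloor\frac2{1-\beta}\Bigr\rfloor .
\]
The two bounds agree unless $2/(1-\beta)$ is an integer.
\end{corollary}

\begin{remark}
In the integer case each of the two bounds can occur. The upper one is attained in Section~\ref{sec:ex}. For the lower one, take the static plant $P\equiv1$, which has $\beta=0$. Use the transport equation of~\cite[Sec.~5.2]{Pau19} without additional feedthrough, so that $G(s)=(1+e^{-\tau s})/(1-e^{-\tau s})$. The closed loop is a nilpotent shift and $P_e(s)=(1-e^{-\tau s})/2$. Hence $T_*=\tau$.
\end{remark}

\subsection{Convergence of the Regulation Error}

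We now include the reference. Let $\yref(t)=\sum_ky_ke^{i\gw_kt}$ and $d(t)=\sum_kd_ke^{i\gw_kt}$, where
\begin{equation}\label{eq:signals}
  \sum_k\bigl(1+\norm{Q(1+i\gw_k)}\bigr)^{1/2}\norm{y_k}<\infty,\qquad\sum_k\norm{d_k}^2<\infty .
\end{equation}
For trigonometric polynomials and compatible initial states the loop~\eqref{eq:loop} has classical solutions. In general we define the state and the error as their limits in $C([0,\infty);X_e)$ and $L^2(0,\infty;U)$. The next proof shows that these limits exist.

\begin{proposition}\label{prop:track}
For the controller and for each of the plants in Theorem~\textup{\ref{thm:contr}} there is $a>0$ with the following property. If~\eqref{eq:signals} holds, then there is $M>0$ such that for every initial state $x_{e0}\in X_e$
\[
  \int_t^\infty\norm{e(r)}^2dr\le Me^{-at}(1+\norm{x_{e0}})^2,\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
Condition~\eqref{eq:signals} for the nominal plant implies the same condition for the perturbed ones, so let $Q$ and $H_0$ belong to the plant in the loop. Define $w_p=(x,z_1,0)$ by
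\[
  x(t)=\sum_kH_0(i\gw_k)y_ke^{i\gw_kt},\qquad z_1^k(t)=b_k^{-1}\bigl(Q(i\gw_k)y_k-d_k\bigr)e^{i\gw_kt}.
\]
For trigonometric polynomials this is a classical solution with $e=0$. Lemma~\ref{lem:inverse} and $b_k^2\asymp m(\gw_k)$ give
\[
  \norm{H_0(i\gw_k)}+b_k^{-1}\norm{Q(i\gw_k)}\lesssim\norm{Q(1+i\gw_k)}^{1/2},\qquad b_k^{-1}\lesssim1 .
\]
Under~\eqref{eq:signals} the series for $w_p$ therefore converges uniformly in $X_e$. The difference of two solutions solves the unforced loop, so the solution starting at $x_{e0}$ is $w_p(t)+T_e(t)(x_{e0}-w_p(0))$, and only the second term contributes to $e$. For classical solutions~\eqref{eq:balance} gives
\[
  2\int_t^\infty\norm{e(r)}^2dr\le\norm{T_e(t)(x_{e0}-w_p(0))}^2 .
\]
By linearity the errors converge in $L^2$, and the inequality passes to the limit.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Diagonal Plants of Every Positive Order}

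Let $0<\gamma\le1$, and consider on $X=\ell^2$ the plant
\[
  \dot x_k=-kx_k+k^{-\gamma/2}u\quad(k\ge1),\qquad y=\sum_{k\ge1}k^{-\gamma/2}x_k .
\]
It satisfies $\re\ip{\dot x}{x}=\re(u\bar y)-\sum_kk\abs{x_k}^2$, so it is passive and minimum phase. Its transfer function is $P(s)=\sum_kk^{-\gamma}/(s+k)$. For fixed $s\in\overline{\C_+}$ all terms lie in one quadrant, and hence $\abs{P(s)}\asymp\sum_kk^{-\gamma}/(\abs s+k)$.

If $\gamma<1$, this gives $\abs{P(s)}\asymp(1+\abs s)^{-\gamma}$ and $\beta=\gamma$. Moreover,
\[
  \re P(i\xi)=\sum_k\frac{k^{1-\gamma}}{k^2+\xi^2}\asymp(1+\abs\xi)^{-\gamma},
\]
so $\re Q(i\xi)\asymp(1+\abs\xi)^\gamma$. Corollary~\ref{cor:main} and Proposition~\ref{prop:endpoint} show that $T_*=\lfloor2/(1-\gamma)\rfloor\tau$ for every $\gamma\in(0,1)$. If $\gamma=1$, then $P(\gl)\asymp\gl^{-1}\log\gl$ for large $\gl$. This plant has no passive regulator, although its input operator is unbounded.

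\subsection{A Boundary Controlled Heat Equation}

Let $\Omega=(0,1)^2$ and $\Gamma_1=\{0\}\times[0,1]$. We take the plant of~\cite[Sec.~6.3]{Pau19},
\[
  x_t=\Delta x,\qquad\partial_nx|_{\Gamma_1}=u,\qquad\partial_nx|_{\partial\Omega\setminus\Gamma_1}=0,\qquad y=\int_{\Gamma_1}x .
\]
Our disturbance enters through $u=v+d$, whereas in~\cite{Pau19} it acts on another part of the boundary. The plant is regular and $Q(s)=\sqrt s\tanh\sqrt s$. Thus $\abs{Q(1+i\gw)}\asymp(1+\abs\gw)^{1/2}$ and $\beta=1/2$.

Green's formula gives $\re\ip{\dot x}{x}=\re(u\bar y)-\norm{\nabla x}^2$. If $y=0$, Poincar\'e's inequality gives $\norm x\lesssim\norm{\nabla x}$, so the plant is minimum phase. By Theorem~\ref{thm:contr} and Proposition~\ref{prop:track} there is a passive controller for which the closed loop is exponentially stable. The error then decays exponentially in the $L^2$ sense for all initial states, all periodic locally square integrable input disturbances, and all periodic references with
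\[
  \sum_k(1+\abs k)^{1/4}\abs{y_k}<\infty .
\]
For comparison, the regular controller of~\cite{Pau19} gives the rate $t^{-1/(3/2+2\eps)}$ for compatible initial states and references with $(\abs k^{2+\eps}y_k)_k\in\ell^2$.

Corollary~\ref{cor:main} gives $3\tau\le T_*\le4\tau$. With $a=\sqrt{\abs\xi/2}$ we have
\[
  \re Q(i\xi)=a\,\frac{\sinh2a-\sin2a}{\cosh2a+\cos2a}.
\]
This is positive for $\xi\ne0$ and asymptotic to $a$. Proposition~\ref{prop:endpoint} with $n=3$ therefore shows that $T_*=4\tau$, for every period $\tau>0$.

\appendix

\section{}\label{sec:app}

\begin{lemma}\label{lem:order}
Assume that $P$ is invertible on $\C_+$. Then $\beta<1$ if and only if $\norm{Q(\gl)}=O(\gl^\gamma)$ as $\gl\to\infty$ for some $\gamma<1$.
\end{lemma}

\begin{proof}
By polarization it suffices to consider $F(s)=\ip{Q(1+s)u}{u}$. Transferred to the disc, a positive function belongs to $H^r$ for all $r<1$. By Smirnov's theorem it belongs to $H^q$ if its boundary values are in $L^q$~\cite[Thms.~3.2 and~2.11]{Dur70}. Thus~\eqref{eq:Lq} implies
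\[
  \abs{F(\gl)}^q\le\frac1\pi\int_\R\frac{\gl\abs{F(i\gw)}^q}{\gl^2+\gw^2}\,d\gw\lesssim\gl,\qquad\gl\ge1 .
\]

Conversely, let $\abs{F(\gl)}=O(\gl^\gamma)$ with $\gamma<1$, and let $0<r<1<q$. We have $\abs F^r\le\re(F^r)/\cos(\pi r/2)$, and $\re(F^r)$ dominates the Poisson integral of its boundary values. Hence $\int_{-\gl}^\gl\abs{F(i\gw)}^rd\gw\lesssim\gl^{1+r\gamma}$ for $\gl\geq1$. By~\eqref{eq:harnack}, $\abs{F(i\gw)}\lesssim1+\gw^2$, so
\[
  \int_{-\gl}^\gl\abs{F(i\gw)}^qd\gw\lesssim\gl^{1+r\gamma+2(q-r)}.
\]
The exponent is less than $2$ when $q$ and $r$ are close to $1$. Summation over dyadic intervals gives~\eqref{eq:Lq}.
\end{proof}

The next lemma interchanges the input and the output of the plant. For boundary nodes this operation is treated in~\cite[Prop.~2.8]{NicPau24}.

\begin{lemma}\label{lem:inverse}
Assume that the plant is passive and minimum phase. For $s\in\C_+$ the relation $(sx-f,x,u,y)\in\Sigma$ can be written as
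\[
  x=R_0(s)f+H_0(s)y,\qquad u=L_0(s)f+Q(s)y
\]
with bounded operators $R_0(s)$, $H_0(s)$ and $L_0(s)$. For some $\eps_0>0$ the functions $H_0$ and $Q$ are analytic near $\{\re s\ge-\eps_0\}$, and
\[
  \norm{L_0(1+i\gw)}^2+\norm{H_0(\sigma+i\gw)}^2+\norm{Q(\sigma+i\gw)}\lesssim\norm{Q(1+i\gw)}
\]
for $-\eps_0\le\sigma\le1$. Moreover, $(sH_0(s)y,H_0(s)y,Q(s)y,y)\in\Sigma$ for $\re s\ge0$.
\end{lemma}

\begin{proof}
The formulas follow by solving~\eqref{eq:block} for $u$. The passivity inequality is symmetric in $u$ and $y$, so the proof of~\eqref{eq:HL} gives the estimate for $\sigma=1$.

If $x=R_0(s)f$, then $\re s\,\norm x\le\norm f$ by passivity, and~\eqref{eq:minphase} gives $\norm x\le M_0(\norm f+\re s\,\norm x)\le2M_0\norm f$. The function $R_0$ satisfies the resolvent identity. By its Neumann series it extends analytically to $\re s>-1/(2M_0)$, and it is bounded for $\re s\ge-\eps_0:=-1/(4M_0)$. Writing one element of $\Sigma$ with two parameters $s,s_1\in\C_+$ shows that
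\begin{align*}
  H_0(s)&=\bigl(I+(s_1-s)R_0(s)\bigr)H_0(s_1),\\
  Q(s)&=Q(s_1)+(s_1-s)L_0(s_1)H_0(s).
\end{align*}
These identities continue $H_0$ and $Q$ analytically, and $s_1=1+i\gw$ gives the estimate. The last claim holds on $\C_+$ by definition, and on $i\R$ because $\Sigma$ is closed.
\end{proof}

For $n\ge1$ let $\mathcal P_n$ be the cone of polynomials $g$ of degree at most $n$ with $g(1)=0$ and $\re g\ge0$ on the unit circle. Let $\theta_n$ be as in~\eqref{eq:thetan}, and let $z_j=e^{2\pi ij/(n+1)}$. Part (a) below is equivalent to Fej\'er's bound~\cite{Fej16} for the first coefficient of a nonnegative trigonometric polynomial. We include a proof because we need the refinement (b).

\begin{lemma}\label{lem:fejer}
\leavevmode
\begin{itemize}
\item[\textup{(a)}] If $g\in\mathcal P_n$, then $g(0)\in S_{\theta_n}$.
\item[\textup{(b)}] For $n\ge2$ there is $c_n>0$ with the following property. If $g\in\mathcal P_n$, $\kappa\geq0$, and $\re g(z_j)\ge\kappa\abs{g(z_j)}^2$ for $1\le j\le n$, then
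\[
  \tan\theta_n\,\re g(0)-\abs{\im g(0)}\ge c_n\kappa\abs{g(0)}^2 .
\]
\item[\textup{(c)}] If $0<\theta<\theta_n$, there are $g\in\mathcal P_n$ and $\alpha\in(\theta,\theta_n]$ such that $g(0)=e^{i\alpha}$, $g'(1)<0$, and $\re g(z)\gtrsim\abs{1-z}^2$ for $\abs z=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $N=n+1$ and $\rho(t)=\re g(e^{it})$. Since $\rho$ has a double zero at $0$, the function $\rho(t)\cot(t/2)$ is a trigonometric polynomial of degree at most $n$ that vanishes at $0$. The mean of $\rho$ is $\re g(0)$. The polynomial $g(z)(1+z)/(1-z)$ equals $ig(e^{it})\cot(t/2)$ on the circle and has mean $g(0)$, so the mean of $\rho(t)\cot(t/2)$ is $\im g(0)$. Both means equal the averages over the $N$th roots of unity. As $\tan\theta_n=\cot(\pi/N)$, we obtain
\begin{equation}\label{eq:quadrature}
  \tan\theta_n\,\re g(0)\mp\im g(0)=\frac1N\sum_{j=1}^n\Bigl(\cot\frac\pi N\mp\cot\frac{\pi j}N\Bigr)\re g(z_j).
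\end{equation}
All terms are nonnegative, which proves (a).

For either sign exactly one coefficient in~\eqref{eq:quadrature} vanishes, say the one with $j=j_0$. For (b) it suffices to show that $\sum_{j\ne j_0}\abs{g(z_j)}^2\gtrsim\abs{g(0)}^2$ on $\mathcal P_n$. If this fails, compactness gives a nonzero $g\in\mathcal P_n$ that vanishes at every $N$th root of unity except $z_{j_0}$. Then $g(z)=c(1-z^N)/(1-\bar z_{j_0}z)$ with $c\ne0$. At each of its $n\ge2$ zeros $\rho$ has a minimum, so $zg'(z)=-cN/(1-\bar z_{j_0}z)$ is real there. This is impossible, because the numbers $1-\bar z_{j_0}z$ have distinct arguments in $(-\pi/2,\pi/2)$.

For (c), let $r>0$, and let $g\in\mathcal P_n$ be the polynomial whose real part on the circle is
\[
  \Bigl\lvert\sum_{l=0}^n(\bar z_1z)^l\Bigr\rvert^2+r\abs{1-z}^2 .
\]
The first term vanishes at all $N$th roots of unity except $z_1$. By~\eqref{eq:quadrature}, $\arg g(0)\to\theta_n$ as $r\to0$. As above, $g'(1)$ is real, and it is negative by Hopf's lemma. It remains to take $r$ small and to divide $g$ by $\abs{g(0)}$.
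\end{proof}

\end{document}
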